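# Rate-Optimal Time-Sharing for Deep Learning Based Resource Allocation with User Utility Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**—The resource allocator ALCOR meets user utility demands by tuning the probabilities with which users are activated. Under a weak Minty variational inequality (WMVI), its analysis gives at best a squared residual of order $T^{-1/2}$ after $T$ time instants, as do the best general-purpose methods. In this paper, the optimal rate $\mathcal O(1/T)$ is established for the same residual, over twice the range of the WMVI parameter and with a constant quadratic in the number of users $N$. The gain comes from the Bernoulli user selection, which lets one batch of measurements predict the utilities on a whole neighborhood of decisions. The method solves local variational inequalities, and a PPAD-hardness result shows that such a computational price is unavoidable. For networks in which users can only harm each other, the WMVI is removed altogether. There, a polynomial-time method meets any feasible demands within $\varepsilon$ after $\tilde{\mathcal O}(N/\varepsilon^2)$ time instants, which is optimal up to logarithms in $N$.

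**Index Terms**—Resource allocation, time-sharing, utility demands, weak Minty variational inequality, sample complexity

## I. Introduction

A deep learning based resource allocation (RA) policy is usually trained for one set of user utility demands. Behmandpoor, Eisen, Patrinos, and Moonen [1] avoid retraining by placing a time-sharing layer, called ALCOR, around a fixed policy. Users are switched on at random, and the activation probabilities are adjusted until the demands hold in expectation. Their main theorem treats this adjustment as a stochastic inclusion with an $L$-Lipschitz mapping satisfying the WMVI of [2] with parameter $\rho<1/(2L)$. Under a further stepsize condition, it gives a squared residual of $\mathcal O(1/\sqrt K)$ after $K$ iterations with batches of size $\sqrt K$. A residual $\varepsilon$ thus costs $\mathcal O(\varepsilon^{-6})$ time instants. With batches of size $K$, the same estimate gives $\mathcal O(\varepsilon^{-4})$.

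Work on general stochastic WMVI problems has relaxed the hypotheses but has not lowered the exponent 4. In [3], growing batches are avoided by evaluating one sample at two points. In [4], $\tilde{\mathcal O}(\varepsilon^{-4})$ samples are shown to suffice for all $\rho<1/L$, and [5] extends this to unbounded variance. A matching lower bound for general bounded-variance oracles is reported in [6, Sec. 3.3]. The ellipsoid methods of [7], [8] need far fewer iterations, but they rely on exact or highly accurate evaluations.

A time-sharing layer, however, has more information than a general oracle provides. It sees which users were active, and it knows how likely that pattern would have been under any other decision. Its measurements can therefore be reweighted. The closest earlier use of this idea is the ReSQue estimator [9], which reweights Gaussian perturbations inside the ball subproblems of [10] for convex minimization. The subproblems here are nonmonotone, so the reweighted estimate must be accurate at all points of a ball simultaneously.

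*Objective:* The aim is to determine how many time instants the time-sharing problem of [1] requires, and whether the WMVI is needed.

*Contributions:*

1. For the residual of [1], and under weaker hypotheses on the network, a new update rule attains the optimal rate $\mathcal O(1/T)$ with a constant polynomial in $N$ (Theorem B.1).
2. If activating a user never helps another user, a polynomial-time rule meets all feasible demands without any WMVI (Theorem C.1).
3. Lower bounds show that the first result is tight in $\varepsilon$ and that the second is tight in $\varepsilon$ and, up to logarithms, in $N$ (Theorem D.1). Under the WMVI alone, beating the exponent 4 in polynomial time is PPAD-hard (Theorem D.2).

**Table I.** Time instants for accuracy $\varepsilon$, with the other problem constants fixed. In the last row, accuracy is the largest shortfall of a user.

| Result | Hypothesis | Time instants | Polynomial time |
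|---|---|---|---|
| [1] | $\rho L<1/2$, stepsize condition | $\mathcal O(\varepsilon^{-4})$ | yes |
| [4], [5] | $\rho L<1$ | $\tilde{\mathcal O}(\varepsilon^{-4})$ | yes |
| Theorem B.1 | $\rho L<1$ | $\mathcal O((\varepsilon^{-2}+\log N)\min\{N^2,\varepsilon^{-2}\})$ | no |
| Theorem C.1 | interference, no WMVI | $\tilde{\mathcal O}(N\varepsilon^{-2})$ | yes |

## II. System Model

The network has $N\ge2$ users and a trained RA policy, which is treated as a black box. At each time instant, a user selection vector $\xi\in\{0,1\}^N$ specifies the active users. The policy allocates resources among them, and the utilities $U(H_\xi)\in\mathbb R^N$ are measured, where $H$ is the current channel. For demands $u^{\min}$, define the surplus and its mean by
$$Y:=U(H_\xi)-u^{\min},\qquad f(\xi):=\mathbb E[Y\mid\xi].$$
For $\kappa\in[0,1]^N$, let $\mathcal D(\kappa)$ be the law under which the $\xi_i$ are independent Bernoulli variables with means $\kappa_i$. The function $f(\kappa):=\mathbb E_{\xi\sim\mathcal D(\kappa)}f(\xi)$ extends $f$ to the cube and is affine in each coordinate. The demands are met when $f(\kappa)\ge0$.

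## III. Proposed Method

### A. Problem statement

**Assumption III.1 (basic assumption).** Within a time window, the demands are fixed and the channels are independent and identically distributed.

Although [1] only states ergodicity, its proof uses independence through the conditional unbiasedness and the variance of a batch.

Following [1], the probabilities are parameterized by $\lambda\in\mathbb R^N_+$ through $\kappa_i(\lambda)=(1+\lambda_i)/\max_\ell(1+\lambda_\ell)$. With $\mathcal N$ the normal cone of $\mathbb R_+^N$, define
$$G(\lambda):=f(\kappa(\lambda)),\qquad \mathcal T:=G+\mathcal N,\qquad \operatorname{res}(\lambda):=\operatorname{dist}(0,\mathcal T(\lambda)).$$
The mapping $F$ of [1] is $-G$, and $\operatorname{res}$ is the quantity bounded in its main theorem. It dominates the Euclidean norm of the users' shortfalls. The average of $b$ fresh measurements of $Y$ under $\mathcal D(\kappa(\lambda))$ is denoted by $\bar G_b(\lambda)$.

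### B. Local utility models

Put $\theta:=1/(N+1)$. A *probe* at $\kappa^0$ takes one time instant. Each user joins a random set $R$ independently with probability $\theta$. A user in $R$ is active with probability $1/2$, and any other user $i$ is active with probability $\kappa_i^0$. Thus $\xi\sim\mathcal D(p)$ with $p_i=(1-\theta)\kappa_i^0+\theta/2$.

From $2B$ independent probes with surpluses $Y_t,Y_t'$, form
$$\hat f(\kappa):=\frac1B\sum_{t=1}^B\big[Y_t'+W_t(\kappa)(Y_t-Y_t')\big],\tag{1}$$
where the weight $W_t$ is computed from the probe that produced $Y_t$. Two weights are used.

The *ball model* at $c\in\mathbb R_+^N$ is $\hat G(\lambda):=\hat f(\kappa(\lambda))$, with $\kappa^0=\kappa(c)$ and
$$W(\kappa)=(1-\theta)^{|R|-N}\prod_{i\in R}\frac{2(2\xi_i-1)(\kappa_i-\kappa^0_i)}{\theta}.\tag{2}$$
For this model, fix a user $j$ with $\kappa^0_j=1$. If $\xi=0$ is drawn, user $j$ is activated alone, while (2) is still evaluated at $\xi=0$. The model is used within distance $r:=\theta/4$ of $c$.

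The *simplex model* at $\kappa^0$ uses the likelihood ratio
$$W(\kappa)=\prod_i\Big(\frac{\kappa_i}{p_i}\Big)^{\xi_i}\Big(\frac{1-\kappa_i}{1-p_i}\Big)^{1-\xi_i}\tag{3}$$
on the region
$$\mathcal R(\kappa^0):=\Big\{\kappa\in[0,1]^N:\ \kappa\ge\kappa^0,\ \sum_i\frac{\kappa_i-\kappa_i^0}{p_i(1-p_i)}\le1\Big\}.$$
Neither region shrinks with the target accuracy.

### C. Algorithm

Let $L,\rho,\sigma^2$ be the Lipschitz constant, the WMVI parameter, and the variance bound of Assumption A.1. Let $D>0$ bound the distance from the initial point $\lambda^0$ to the WMVI solution. These bounds are assumed known. Define
$$\delta:=\frac{1-\rho L}2,\qquad \eta:=\frac{1-\delta}L,\qquad s:=\frac{\sigma}{\sqrt B},\qquad g_x(z):=\frac1\eta\Big(1-\frac{\delta r}{\|x-z\|}\Big)_+(x-z),$$
with $g_x(x)=0$.

> **Algorithm 1** (time-sharing with ball models)
>
> **Input:** $\lambda^0$, iteration count $K$, batch size $B$. Set $m=1+\lceil\delta^{-1}\ln(2N\sqrt B)\rceil$ and $b_t=\lceil B(1-\delta)^{m-t}/\delta\rceil$.
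>
> **Run twice, independently:** set $x^1=\lambda^0$ and repeat for $k=1,\dots,K$:
>
> 1. From $h^0=x^k$, compute $h^t=x^k-\eta\bar G_{b_t}(h_+^{t-1})$ for $t=1,\dots,m$. Set $c=h^m_+$.
> 2. Build the ball model $\hat G$ at $c$.
> 3. Find $z^k\in\mathbb R_+^N$ with $\|z^k-c\|\le r$, $\nu^k\in\mathcal N(z^k)$, and $\mu\ge0$ with $\mu(r-\|z^k-c\|)=0$, such that
> $$\hat G(z^k)+\nu^k+\mu(z^k-c)=g_{x^k}(z^k).\tag{4}$$
> 4. Draw three independent copies $\tilde v_0,\tilde v_1,\tilde v_2$ of $\bar G_B(z^k)+\nu^k$. Set $\zeta^k=\tilde v_0/\max\{\|\tilde v_1\|,\|\tilde v_2\|,s\}$.
> 5. Let $x^{k+1}$ be the projection of $x^k-D\zeta^k/\sqrt K$ onto the ball of radius $D$ about $\lambda^0$.
>
> **Output:** the winner $\lambda^{\rm out}$ of a knockout tournament among the $2K$ points $z^k$. In stage $j=0,1,\dots$, pair the survivors, with at most one bye. From each pair, keep the point with the smaller value of $\operatorname{dist}(0,\bar G_b(z)+\mathcal N(z))$, where $b=\lceil(3/2)^jB\rceil$.

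Equation (4) is the variational inequality of the continuous map $\hat G-g_{x^k}$ on the intersection of the orthant and the ball. It has a solution by Brouwer's theorem. The normal cone splits as written because $c$ lies in the orthant and in the interior of the ball. Step 3 uses no time instants, but it may be computationally expensive.

Steps 3–5 follow the separating-hyperplane principle of [11], with the resolvent parameter $\eta\in(\rho,1/L)$ used in [4]. The difference lies in the dead zone of $g_x$. It makes the hyperplane cut at depth about $\delta r$ whenever the residual is above the noise level, however small that level is. The tournament adapts the elimination schedule of [12].

### D. Time-sharing without the WMVI

Suppose that activating a user cannot increase the mean utility of another (Assumption A.2). A user whose demand is not met must then raise its own probability. This leads to an ascending iteration of the kind known in power control [13] and random access [14]. The simplex model bounds how often that iteration needs new measurements.

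> **Algorithm 2** (ascending time-sharing)
>
> **Input:** tolerance $\varepsilon$, batch size $B$, odd integer $J$. Below, $\tilde f$ is the coordinatewise median of $J$ independent simplex models at $\kappa^0$.
>
> **Initialize** $\kappa=\kappa^0=0$ and build $\tilde f$.
>
> **While** some user $i$ has $\tilde f_i(\kappa)<-2\varepsilon/3$:
>
> 1. Increase $\kappa_i$ by $\varepsilon/(6\sigma)$. If $\kappa_i>1$, stop and report infeasibility.
> 2. If $\kappa\notin\mathcal R(\kappa^0)$, set $\kappa^0=\kappa$ and rebuild $\tilde f$.
>
> **Output:** $\kappa$.

This algorithm searches all of $[0,1]^N$ and does not impose $\max_i\kappa_i=1$.

### E. Convergence study

Appendices B and C contain the formal versions of the following statements, with proofs.

**Theorem III.2 (informal).** *Under the WMVI with $\rho L<1$, Algorithm 1 attains*
$$\mathbb E\operatorname{res}(\lambda^{\rm out})^2=\mathcal O\Big(\frac{(1+N^2D^2)\,\sigma^2}{(1-\rho L)^6\,T}\Big)$$
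*within $T$ time instants, once $T$ exceeds a polynomial in $N$, $D$, and $1/(1-\rho L)$.*

**Theorem III.3 (informal).** *Under the interference assumption, Algorithm 2 meets any feasible demands within $\varepsilon$ per user, in polynomial time and with $\tilde{\mathcal O}(N\sigma^2/\varepsilon^2)$ time instants.*

The polynomial dependence on $N$ is essential to both statements, since tabulating all $2^N$ selection vectors gives the same rates in $T$ with an exponential constant.

## IV. Performance Limits

The following limits apply to every method that chooses $\xi$ adaptively and observes $Y$. They are proved in Appendix D.

**Theorem IV.1 (informal).** *Under the WMVI, $\Omega(\sigma^2/\varepsilon^2)$ time instants are necessary. Under the interference assumption, $\Omega(N\sigma^2/\varepsilon^2)$ are necessary. Unless PPAD has randomized polynomial-time algorithms, no polynomial-time method under the WMVI needs only $\operatorname{poly}(N,L,D,\sigma)\,\varepsilon^{-q}$ time instants with $q<4$.*

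The exponent 4 can therefore be improved only by allowing expensive computation, as in Algorithm 1, or by using a different hypothesis, as in Algorithm 2.

## V. Conclusion and Future Directions

The convergence guarantee for the time-sharing layer of ALCOR has been improved to the optimal rate $\mathcal O(1/T)$ by reusing measurements across nearby activation probabilities. For networks with purely harmful interference, the WMVI has been removed and the sample complexity has been determined up to logarithms in $N$.

The best dependence on $N$ and on $1-\rho L$ under the WMVI remains open. Both algorithms are centralized, their numerical constants have not been optimized, and they have not been tested in simulation. Distributed versions and correlated channels are natural next steps.

## Appendix A

### A. Notation

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The symbol $\operatorname{Var}_\kappa$ indicates $\xi\sim\mathcal D(\kappa)$. Further, $h_+=\max\{0,h\}$, $y^S=\prod_{i\in S}y_i$, $\mathbf e_j$ is a unit coordinate vector, and $\vee$ is the coordinatewise maximum. Solutions of (4) are selected measurably.

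### B. Preliminary Assumptions and Lemmas

**Assumption A.1 (WMVI networks).** There are $L,\sigma>0$ and $\rho\in[0,1/L)$ such that:

1. $G$ is $L$-Lipschitz on $\mathbb R_+^N$;
2. some zero $\lambda^\star$ of $\mathcal T$ satisfies $\langle v,\lambda-\lambda^\star\rangle\ge-\rho\|v\|^2$ for all $\lambda\in\mathbb R^N_+$ and $v\in\mathcal T(\lambda)$;
3. $\operatorname{Var}_{\kappa(\lambda)}Y\le\sigma^2$ for all $\lambda\in\mathbb R_+^N$.

These are the assumptions on the mappings in [1], with $1/(2L)$ relaxed to $1/L$ and the sign convention for $\rho$ reversed. The inclusion in [1] is written for $-\mathcal T$, but its proof applies the WMVI to $\mathcal T$, as is done here.

**Assumption A.2 (interference networks).**

1. $f_i(\xi)$ is nonincreasing in $\xi_j$ for all $j\ne i$;
2. $\operatorname{Var}_\kappa Y_i\le\sigma^2$ for all $i$ and $\kappa\in[0,1]^N$.

The first item holds, for example, for Shannon data rates with fixed transmit powers. It need not hold for every trained policy.

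**Remark A.3.** Assumption A.2 covers simple networks that violate every WMVI. Let two users receive utility $1$ when active alone and $1/2$ each when both are active. The demands $(3/4,1/4)$ are met by $\kappa=(1,1/2)$. Along $\mathbf 1+\lambda=t(1,3/4)$, however, $G=(-1/8,1/8)$. Hence $\langle G,\lambda-\lambda^\star\rangle=-t/32+\mathcal O(1)$ is unbounded below for every $\lambda^\star$.

**Lemma A.4 (consequences of bounded variance).** *Under Assumption A.1(3), $\|G(\lambda)-G(\lambda')\|\le2N\sigma$ for all $\lambda,\lambda'$, and a probe of the ball model has $\operatorname{Var}Y\le5\sigma^2$.*

*Proof.* By continuity, the variance bound extends to all $\kappa$ with $\max_i\kappa_i=1$. At a vertex, it gives $\operatorname{Var}(Y\mid\xi)\le\sigma^2$ for $\xi\ne0$. At the midpoint of two adjacent nonzero vertices, it gives $\|f(\xi)-f(\xi')\|\le2\sigma$. Any two nonzero vertices are joined through $\xi\vee\xi'$ by at most $N$ such edges, which proves the first claim.

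For a probe, the substitution rule amounts to setting $f(0):=f(\mathbf e_j)$. The vector $\xi\vee\mathbf e_j$ has a product law with $j$th probability one, so $\operatorname{Var}f(\xi\vee\mathbf e_j)\le\sigma^2$. Since $\Pr(\xi_j=0)=\theta/2$,
$$\|f(\xi)-f(\xi\vee\mathbf e_j)\|_{L^2}\le2\sigma\sqrt{\theta/2}\le\sigma.$$
Thus $\operatorname{Var}f(\xi)\le4\sigma^2$, and adding the conditional variance proves the second claim. ∎

**Lemma A.5 (accuracy of the ball model).** *Under Assumptions III.1 and A.1(3),*
$$\Big\|\sup_{\lambda\ge0,\ \|\lambda-c\|\le r}\|\hat G(\lambda)-G(\lambda)\|\Big\|_{L^2}\le19s.$$

*Proof.* The weight (2) is a product of independent factors $W_i$, one per user, with
$$\mathbb E[W_i1_{\xi_i=1}]=\kappa_i,\qquad \mathbb E[W_i1_{\xi_i=0}]=1-\kappa_i.$$
Therefore $\mathbb EW=1$ and $\mathbb E[W(\kappa(\lambda))Y]=G(\lambda)$. The substitution at $\xi=0$ has no effect because $\prod_i(1-\kappa_i(\lambda))=0$. Hence $\hat G$ is unbiased.

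Let $m_\lambda=\max_\ell(1+\lambda_\ell)\ge1$. Then
$$\kappa(\lambda)-\kappa^0=y+\tau\kappa^0,\qquad y=\frac{\lambda-c}{m_\lambda},\qquad \tau=\frac{m_c-m_\lambda}{m_\lambda},$$
and $\|y\|,|\tau|\le\theta/4$ on the ball. Expanding (2) gives $W=\langle a(\lambda),\Phi\rangle$, with coordinates indexed by $S\subseteq[N]$ and $0\le\ell\le N$:
$$a_{S,\ell}=(1-\theta)^{-N}(\sqrt8/\theta)^{|S|+\ell}\,y^S\tau^\ell,$$
$$\Phi_{S,\ell}=1_{S\subseteq R,\ |R\setminus S|=\ell}\;\Big(\frac{1-\theta}{\sqrt2}\Big)^{|R|}(\kappa^0)^{R\setminus S}\prod_{i\in R}(2\xi_i-1).$$
The vector $\Phi$ does not depend on $\lambda$. It has at most $2^{|R|}$ nonzero entries, each of size at most $2^{-|R|/2}$, so $\|\Phi\|\le1$. Since $(1-\theta)^{-N}\le e$,
$$\|a(\lambda)\|^2\le e^2\prod_i\Big(1+\frac{8y_i^2}{\theta^2}\Big)\sum_{\ell\ge0}\Big(\frac{8\tau^2}{\theta^2}\Big)^\ell\le2e^{5/2}<25.$$

Let $Q$ be the centered average of the matrices $(Y_t-Y_t')\Phi_t^\top$, and let $\bar Y'$ be the average of the $Y_t'$. Then
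$$\hat G(\lambda)-G(\lambda)=\bar Y'-\mathbb EY'+Qa(\lambda).$$
By Lemma A.4, $\operatorname{Var}\bar Y'\le5s^2$ and $\mathbb E\|Q\|_F^2\le10s^2$. The claim follows from $\sqrt5+5\sqrt{10}<19$. ∎

**Lemma A.6 (accuracy of the simplex model).** *Under Assumptions III.1 and A.2(2), for each user $i$,*
$$\mathbb E\sup_{\kappa\in\mathcal R(\kappa^0)}|\hat f_i(\kappa)-f_i(\kappa)|\le42\,s\sqrt{\ln N}.$$

*Proof.* The estimate is unbiased because (3) is a likelihood ratio. Put $a_j=(\kappa_j-\kappa_j^0)/(p_j(1-p_j))$. The $j$th factor of (3) equals $l_j+a_j(\xi_j-p_j)$, where $l_j\in[0,1/(1-\theta)]$ is its value at $\kappa^0$. Hence $W=\sum_Sa^S\phi_S(\xi)$, where $|\phi_S|\le e$ and $\phi_S$ does not depend on $\kappa$. On $\mathcal R(\kappa^0)$, we have $a\ge0$ and $\sum_{|S|=k}a^S\le1/k!$.

Symmetrization and the sub-Gaussian maximal inequality [15] give, for independent copies $X_t$ of a vector $X\in\mathbb R^n$,
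$$\mathbb E\Big\|\frac1B\sum_t(X_t-\mathbb EX)\Big\|_\infty\le\sqrt{8\ln(2n)\,\mathbb E\|X\|_\infty^2/B}.$$
Apply this to $X=(\phi_S(\xi)(Y_i-Y_i'))_{|S|=k}$, for which $2n\le N^{k+1}$ and $\mathbb E\|X\|^2_\infty\le2e^2\sigma^2$. The expected supremum is then at most
$$s+4es\sqrt{\ln N}\sum_{k\ge0}\frac{\sqrt{k+1}}{k!}\le42s\sqrt{\ln N}.\qquad∎$$

## Appendix B

**Theorem B.1 (optimal rate under the WMVI).** *Let Assumptions III.1 and A.1 hold, with $\|\lambda^0-\lambda^\star\|\le D$. For all integers $K,B\ge1$, Algorithm 1 uses $\mathcal O(\delta^{-2}K(B+\log N))$ time instants, and*
$$\|\operatorname{res}(\lambda^{\rm out})\|_{L^2}\le\sqrt2\,L\Big(\frac{13D}{\delta\sqrt K}-\frac1{4(N+1)}\Big)_++\frac{360\,\sigma}{\delta\sqrt B}.\tag{5}$$

*Proof.* Parts 1–3 concern one iteration and are conditional on its past. The index $k$ is omitted there.

**1) The center is an approximate resolvent.** The map $\Psi(h)=x-\eta G(h_+)$ is a $(1-\delta)$-contraction. Let $h^\star$ be its fixed point and $d_t=\mathbb E\|h^t-h^\star\|^2$. By Lemma A.4 and unbiasedness,
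$$d_1\le\eta^2\sigma^2(4N^2+1/b_1),\qquad d_t\le(1-\delta)^2d_{t-1}+\eta^2\sigma^2/b_t.$$
The choices of $m$ and $b_t$ give
$$d_m\le4N^2\eta^2\sigma^2(1-\delta)^{2(m-1)}+\eta^2s^2\delta\sum_{j\ge0}(1-\delta)^j\le2\eta^2s^2.$$
Put $\epsilon_c=(h^m-\Psi(h^m))/\eta$ and $v_c=G(c)+(h^m-c)/\eta$. Since $\|\epsilon_c\|\le2\|h^m-h^\star\|/\eta$,
$$v_c\in\mathcal T(c),\qquad c+\eta v_c=x+\eta\epsilon_c,\qquad\|\epsilon_c\|_{L^2}\le3s.\tag{6}$$
Step 1 of the algorithm takes at most $m+B/\delta^2$ time instants, and steps 2 and 4 take $5B$.

**2) The local solution gives a deep cut.** Put
$$v=G(z)+\nu\in\mathcal T(z),\quad V=\|v\|,\quad \epsilon_z=\hat G(z)-G(z),\quad g=g_x(z),\quad\Delta=\|g-v\|.$$
By the definition of $g_x$, we have $x-z=\eta g+y$ with $\|y\|\le\delta r$ and $\langle y,g\rangle=\delta r\|g\|$. By (4), $g-v=\epsilon_z+\mu(z-c)$. Together with (6), these identities yield
$$(1+\eta\mu)(z-c)+\eta(v-v_c)=-y-\eta(\epsilon_z+\epsilon_c).$$
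Take the inner product with $z-c$. Monotonicity of $\mathcal N$ gives $\langle v-v_c,z-c\rangle\ge-L\|z-c\|^2$, so
$$(\delta+\eta\mu)\|z-c\|\le\delta r+\eta(\|\epsilon_z\|+\|\epsilon_c\|).$$
If $\mu>0$, then $\|z-c\|=r$ and the terms $\delta r$ cancel. In all cases, therefore, $\mu\|z-c\|\le\|\epsilon_z\|+\|\epsilon_c\|$. Lemma A.5 is uniform on the ball, so it applies to the data-dependent point $z$. Hence
$$\|\Delta\|_{L^2}\le2\cdot19s+3s=41s.\tag{7}$$

Now write $x-\lambda^\star=\eta g+y+(z-\lambda^\star)$. The WMVI gives
$$\langle v,x-\lambda^\star\rangle\ge\eta V(V-\Delta)+\delta r(V-2\Delta)-\rho V^2.$$
Here $\eta-\rho=\delta/L$, $\eta\le1/L$, and $\delta\le1/2$. Consequently, whenever $V>t>0$,
$$\Big\langle\frac vV,\,x-\lambda^\star\Big\rangle\ge\Gamma_t\Big(1-\frac\Delta{\delta t}\Big),\qquad\Gamma_t:=\delta\Big(r+\frac tL\Big).\tag{8}$$

**3) The mean step has the exact direction of the cut.** Condition on $z$ and $\nu$, and suppose $V\ge s$. Let $M=\max\{\|\tilde v_1\|,\|\tilde v_2\|,s\}$. By independence, $\mathbb E\zeta=v\,\mathbb E[1/M]$ and
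$$\mathbb E\|\zeta-v/V\|^2\le\mathbb E\,\frac{s^2+(V-M)^2}{M^2}.$$
Since $(V-M)^2\le\|\tilde v_1-v\|^2+\|\tilde v_2-v\|^2$, the event $M\ge V/2$ contributes at most $12s^2/V^2$. The event $M<V/2$ requires both errors to exceed $V/2$, so its probability is at most $16s^4/V^4$. On that event the integrand is at most $V^2/s^2$, because $s\le M\le V$. Thus
$$\mathbb E\|\zeta-v/V\|^2\le28s^2/V^2.\tag{9}$$

**4) One of the candidates has a small residual.** Let
$$t_0=\max\Big\{L\Big(\frac{13D}{\delta\sqrt K}-r\Big)_+,\ \frac{250s}\delta\Big\}$$
and fix $t\ge t_0$, so that $\Gamma_t\ge13D/\sqrt K$. Consider one run. Let $\mathcal F_k$ contain everything before step 4 of iteration $k$, and let $I_k=1_{V_k>t}$. When $I_k=1$, put $n_k=v^k/V_k$. By (9),
$$\zeta^k=\beta_kn_k+\omega_k,\quad\beta_k\in[\tfrac12,\tfrac32],\quad\mathbb E[\omega_k\mid\mathcal F_k]=0,\quad\mathbb E[\|\omega_k\|^2\mid\mathcal F_k]\le\frac{28s^2}{t^2}.$$
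Define
$$S_1=\frac1K\sum_k\Delta_k,\qquad S_2=\frac1K\sum_kI_k\|\zeta^k-n_k\|^2,\qquad S_3=\sum_kI_k\langle\omega_k,x^k-\lambda^\star\rangle.$$
The terms of $S_3$ are martingale differences, and $\|x^k-\lambda^\star\|\le2D$. With (7) and (9), this gives
$$\mathbb ES_1^2\le41^2s^2,\qquad\mathbb ES_2\le\frac{28s^2}{t^2},\qquad\mathbb ES_3^2\le\frac{112KD^2s^2}{t^2}.$$
By Markov's inequality, the three bounds
$$S_1\le\delta t/6,\qquad S_2\le1/2,\qquad|S_3|\le D\sqrt K\tag{10}$$
hold together except with probability at most $(36\cdot41^2\delta^{-2}+168)s^2/t^2\le(t_0/t)^2$.

Suppose that (10) holds and that all $I_k=1$. Telescoping $\|x^k-\lambda^\star\|^2$ in step 5 gives
$$\sum_k\langle\zeta^k,x^k-\lambda^\star\rangle\le\frac{D\sqrt K}2+\frac D{2\sqrt K}\sum_k\|\zeta^k\|^2\le D\sqrt K\Big(\frac32+S_2\Big)\le2D\sqrt K.$$
By (8), the same sum is at least
$$K\Gamma_t\Big(\frac12-\frac{3S_1}{2\delta t}\Big)+S_3\ge\frac{13}4D\sqrt K-D\sqrt K>2D\sqrt K.$$
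This is a contradiction, so $\Pr(\min_kV_k>t)\le(t_0/t)^2$.

Let $Z$ be the smallest residual among the candidates of both runs. Since $\operatorname{res}(z^k)\le V_k$ and the runs are independent, $\Pr(Z>t)\le(t_0/t)^4$ for $t\ge t_0$. Integration gives $\mathbb EZ^2\le2t_0^2$.

**5) The tournament retains a small residual.** The estimate of $\operatorname{res}(z)$ has error at most $\|\bar G_b(z)-G(z)\|$. In stage $j$, the smallest surviving residual increases by at most the sum of the two errors in the match of the current best point. That match is determined before its samples are drawn, so the increase has $L^2$ norm at most $2s(2/3)^{j/2}$. Summing over the stages,
$$\|\operatorname{res}(\lambda^{\rm out})\|_{L^2}\le\sqrt2\,t_0+11s,$$
which implies (5). Stage $j$ has at most $4K/2^j$ participants, each measured at most $2(3/2)^jB$ times. The tournament therefore takes at most $32KB$ time instants. Adding the counts from part 1 completes the proof. ∎

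The optimization term in the estimate of [1] is positive for every $K$. The corresponding term in (5) is exactly zero after $\mathcal O(1+N^2D^2/\delta^2)$ iterations, whatever the target accuracy.

**Remark B.2 (rate).** Take
$$B=\Big\lceil\Big(\frac{720\sigma}{\delta\varepsilon}\Big)^2\Big\rceil,\qquad K=\Big\lceil\Big(\frac{13D}{\delta(r+\varepsilon/(3L))}\Big)^2\Big\rceil.$$
Then (5) gives $\mathbb E\operatorname{res}(\lambda^{\rm out})^2\le\varepsilon^2$ after
$$T=\mathcal O\Big(\delta^{-6}\Big(1+D^2\min\Big\{N^2,\frac{L^2}{\varepsilon^2}\Big\}\Big)\Big(\frac{\sigma^2}{\varepsilon^2}+\log N\Big)\Big)$$
time instants. This proves Theorem III.2.

## Appendix C

**Theorem C.1 (convergence without the WMVI).** *Let Assumptions III.1 and A.2 hold, and let $\varepsilon\in(0,\sigma]$ and $\gamma\in(0,1/2)$. Put $B=\lceil(504\sigma/\varepsilon)^2\ln N\rceil$ and $P=1+8N\ln(2N+1)$. Let $J$ be the smallest odd integer with $J\ge8\ln(NP/\gamma)$. Then Algorithm 2 uses at most*
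$$2BJP=\mathcal O\Big(\frac{N\sigma^2}{\varepsilon^2}\log^2N\,\log\frac N\gamma\Big)$$
*time instants and $\operatorname{poly}(N,\sigma/\varepsilon,\log(1/\gamma))$ arithmetic operations. With probability at least $1-\gamma$:*

1. *infeasibility is reported only if no $\kappa^\star\in[0,1]^N$ satisfies $f(\kappa^\star)\ge0$;*
2. *an output $\kappa$ satisfies $f_i(\kappa)\ge-\varepsilon$ for all $i$, and $\kappa\le\kappa^\star$ for every $\kappa^\star$ with $f(\kappa^\star)\ge0$.*

*Proof.* **1) Number of models.** Consider the potential $\sum_i\ln(p_i/(1-p_i))$ of the current probing probabilities. Its absolute value is at most $N\ln(2N+1)$.

At a rebuild, $p$ increases by some $y\ge0$ with $\sum_iy_i/(p_i(1-p_i))>1-\theta\ge1/2$. The potential is increasing in $p$, so to bound its gain from below we may shrink $y$ until this sum equals $1/2$. Then $y_i\le p_i$, and the gain is at least
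$$\sum_i\Big[\ln\Big(1+\frac{y_i}{p_i}\Big)-\ln\Big(1-\frac{y_i}{1-p_i}\Big)\Big]\ge\frac12\sum_i\frac{y_i}{p_i(1-p_i)}=\frac14.$$
Thus $\tilde f$ is built at most $P$ times. The loop runs at most $6N\sigma/\varepsilon+1$ times, and each evaluation of $\tilde f$ takes $\mathcal O(NBJ)$ operations.

**2) Accuracy.** Condition on the history before a build. By Lemma A.6 and Markov's inequality, one simplex model has uniform error above $\varepsilon/3$ in coordinate $i$ with probability at most $1/4$. By Hoeffding's inequality, this happens for a majority of the $J$ models with probability at most $e^{-J/8}$. A union bound over users and builds shows that, with probability at least $1-\gamma$, every value of $\tilde f_i$ used by the algorithm is within $\varepsilon/3$ of $f_i$. Assume this from now on.

**3) Correctness.** The variance bound at $\kappa_i=1/2$ gives $|\partial f_i/\partial\kappa_i|\le2\sigma$. Let $f(\kappa^\star)\ge0$, and suppose $\kappa\le\kappa^\star$, as holds initially. If user $i$ is selected, then $f_i(\kappa)<-\varepsilon/3$. Monotonicity in the other coordinates gives
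$$0\le f_i(\kappa^\star)\le f_i(\kappa)+2\sigma(\kappa_i^\star-\kappa_i).$$
Hence $\kappa^\star_i>\kappa_i+\varepsilon/(6\sigma)$. The update therefore preserves $\kappa\le\kappa^\star$, and infeasibility is not reported. When the loop ends, $\tilde f_i(\kappa)\ge-2\varepsilon/3$ for all $i$, so $f_i(\kappa)\ge-\varepsilon$. ∎

## Appendix D

The instances below are specified through the law of the utilities given $\xi$. They satisfy the stated assumptions but are not claimed to arise from a particular channel model.

**Theorem D.1 (necessary number of time instants).** *Let $0<\varepsilon\le\sigma/30$. Consider a method that uses at most $T$ time instants and succeeds with probability at least $2/3$ on every instance of the given class.*

1. *Under Assumption A.1 with $N=2$, $\rho=0$, $L=\sigma$, $\lambda^0=0$, and $D=1$, reaching $\operatorname{res}(\lambda)\le\varepsilon$ requires $T\ge\sigma^2/(72\varepsilon^2)$.*
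2. *Under Assumption A.2 with $N\ge301$ and feasible demands, reaching $\min_if_i(\kappa)\ge-\varepsilon$ requires $T=\Omega(N\sigma^2/\varepsilon^2)$.*

*Proof.* **1)** Let $a=4\varepsilon$. For $w\in\{1,2\}$, take $f(\xi)=(4a,\ a(\xi_2-w\xi_1))$, and add Gaussian noise of variance $\sigma^2/2$ to the second coordinate. The total variance is at most $9a^2/4+\sigma^2/2\le\sigma^2$. Each $\kappa_i(\lambda)$ is 2-Lipschitz, so $G$ is Lipschitz with constant $6a\le\sigma$. The point $\lambda^\star=(0,w-1)$ is a zero of $\mathcal T$. With $m_\lambda=\max_\ell(1+\lambda_\ell)$,
$$\langle G(\lambda),\lambda-\lambda^\star\rangle=m_\lambda G_2^2/a+(4a+wG_2)\lambda_1\ge0.$$
Normal vectors contribute a nonnegative term, so the WMVI holds with $\rho=0$.

A residual of at most $\varepsilon$ forces $\lambda_1=0$, and hence $\kappa_2=1$. It then forces $|1-w\kappa_1|\le1/4$, including when $\lambda_2=0$, since $G_2\le0$ there. No output therefore serves both values of $w$, and the two transcript laws have total variation distance at least $1/3$. Their Kullback–Leibler (KL) divergence is at most $Ta^2/\sigma^2$. Pinsker's inequality gives the claim.

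**2)** Form $M=\lfloor(N-1)/100\rfloor\ge3$ blocks of 100 users, and call the remaining users terminal. Let $X_j=1$ if more than 75 users of block $j$ are active, and $X_j=-1$ otherwise. With $S_m=\sum_{j\le m}X_j$ and $S_0=0$, define
$$E_m=\{S_m>S_j\text{ for all }0\le j<m\},\qquad E'_m=\{S_j>S_m\text{ for some }j>m\}.$$
Both events are increasing in $\xi$. The events $E_m\setminus E_m'$ are disjoint, because each says that $m$ is the first maximizer of the walk.

All demands equal $a=20\varepsilon$. In a reference network, user $i$ of block $m$ has mean utility $a\xi_i(2-1_{E_{m-1}})$, and a terminal user has mean utility $2a\xi_i(1-1_{E_M})$. Network $m\in[M]$ differs only in block $m$, where $E_{m-1}$ is replaced by $E_{m-1}\cap E'_{m-1}$. Active users have independent Gaussian noise of variance $\sigma^2/2$. Assumption A.2 holds because the events are increasing and $a^2\le\sigma^2/2$.

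By Hoeffding's inequality, a block with all $\kappa_i\ge0.9$ has $\Pr(X_j=-1)\le1/40$. Likewise, a block with all $\kappa_i=0.6$ has $\Pr(X_j=1)\le1/40$. The gambler's ruin formula then gives two bounds:

- $\Pr(E_m^c)\le\frac1{40}+\frac{39}{40}\cdot\frac1{39}=\frac1{20}$ if the first $m$ blocks are of the first kind;
- $\Pr(E'_{m-1})\le1/39$ if blocks $m,\dots,M$ are of the second kind.

Network $m$ is feasible. Set $\kappa_i=1$ before block $m$ and $\kappa_i=0.6$ elsewhere. Users before block $m$ receive at least $a$. All others receive at least $a(1.2-1/20)$, by the second bound and because $E_j\subseteq\{X_j=1\}$ for $j\ge1$.

Any $\kappa$ succeeds in at most one network. To see this, let $m$ be the first block containing a user with $\kappa_i<0.9$. In every network other than $m$, that user receives at most $0.9a(1+1/20)<a-\varepsilon$. If there is no such block, a terminal user receives at most $a/10$ in every network.

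Let $T_m$ count the time instants with $\xi\in E_{m-1}\setminus E'_{m-1}$, so that $\sum_mT_m\le T$. The transcript laws satisfy $\operatorname{KL}(P_{\rm ref}\|P_m)\le100a^2\,\mathbb E_{\rm ref}[T_m]/\sigma^2$. Averaging the success probabilities and applying the inequalities of Pinsker and Jensen gives
$$\frac23\le\frac1M+\sqrt{\frac{50a^2T}{M\sigma^2}}.$$
Thus $T\ge M\sigma^2/(450a^2)$. ∎

The last result uses the following theorem of [16]: computing a $1/k$-approximate Nash equilibrium of a $k\times k$ bimatrix game with payoffs in $[0,1]$ is PPAD-complete.

**Theorem D.2 (computational barrier).** *Fix $q<4$. Suppose that a method runs in time $\operatorname{poly}(N,L,D,\sigma,1/\varepsilon)$ and uses $\operatorname{poly}(N,L,D,\sigma)\,\varepsilon^{-q}$ time instants. Suppose also that it reaches $\operatorname{res}(\lambda)\le\varepsilon$ with probability at least $2/3$ whenever Assumption A.1 holds with $\rho=0$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

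*Proof.* **1) Construction.** We use the classical complementarity form of a bimatrix game [17]. Given a $k\times k$ game, replace each payoff $u$ by the cost $(2-u)/4\in[1/4,1/2]$, obtaining matrices $C_1,C_2$. Put $n=2k$ and
$$A=\begin{pmatrix}\mathbf 1\mathbf 1^\top&C_1\\C_2^\top&\mathbf 1\mathbf 1^\top\end{pmatrix}.$$
The network has a reference user $0$ and two groups $\mathcal I,\mathcal J$ of $n$ users each. Choose $S\subset\mathcal J$ of size $k$ uniformly at random. Put $\lambda^\star=\mathbf 1_S$ and $\kappa^\star=\kappa(\lambda^\star)=(\mathbf 1+\lambda^\star)/2$.

Let $E_S$ be the event that all users of $S$, and at most $0.9n$ users of $\mathcal J$, are active. Its probability $\pi$ under $\mathcal D(\kappa^\star)$ is at least $1/2$. For every fixed $\xi$,
$$\Pr\nolimits_S(\xi\in E_S)\le0.9^k.\tag{11}$$
Let $\psi(\xi)=1-1_{E_S}/\pi$, extended to the cube by expectation, so that $\psi(\kappa^\star)=0$. For $0<\tau\le1/(16n)$ and $\mu=32n^2\tau^2\le1/8$, define
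$$f_0=2n^2,\qquad f_{\mathcal I}=A(\xi_{\mathcal I}-\xi_0\mathbf 1)-\tau\psi(\xi)\mathbf 1,\qquad f_j=\mu\big(\xi_j-(1+\lambda_j^\star)\xi_0\big)\quad(j\in\mathcal J).$$
Given $\xi$, the measurements in $\mathcal J$ are independent $\pm1$ variables with these means, and all others are noiseless. With $\lambda^0=0$, the constants $L,D,\sigma$ are bounded by fixed polynomials in $n$, independently of $S$ and $\tau$. These bounds are supplied to the method.

**2) The WMVI holds.** The point $\lambda^\star$ is a zero of $\mathcal T$. For $\lambda\ge0$, put $d=\lambda-\lambda^\star$ and $m=\max_\ell(1+\lambda_\ell)$. Since $m|\kappa_j-\kappa_j^\star|\le|d_j|+|m-2|\le2\|d\|_\infty$,
$$m|\psi(\kappa)|\le2m\sum_{j\in\mathcal J}|\kappa_j-\kappa_j^\star|\le4n\|d\|_\infty.$$
In the expansion of $m\langle G(\lambda),d\rangle$, the terms with a factor $\lambda_0$ total at least $m\lambda_0(2n^2-n^2-2\mu n)\ge\lambda_0^2$. Hence
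$$\begin{aligned}m\langle G(\lambda),d\rangle&\ge\lambda_0^2+\tfrac14\|\lambda_{\mathcal I}\|_1^2+\mu\|d_{\mathcal J}\|^2-4n\tau\|d\|_\infty\|\lambda_{\mathcal I}\|_1\\&\ge\lambda_0^2+\tfrac18\|\lambda_{\mathcal I}\|_1^2+\mu\|d_{\mathcal J}\|^2-\mu\|d\|_\infty^2\ \ge\ 0.\end{aligned}$$
Thus Assumption A.1 holds with $\rho=0$.

**3) Simulation.** Take $\varepsilon=\tau/(64n)$ and $\tau=n^{-b}$ for a large constant $b$. Run the method, truncated at its time and sample bounds, on the network in which $\psi\equiv1$ and $\mu=0$. This network can be simulated from the game alone.

By (11), restoring $\psi$ changes the joint law of $S$ and the output by at most $0.9^kT$ in total variation. Restoring $\mu$ changes it by at most a further $\sqrt{2n\mu^2T}$. This follows from Pinsker's inequality, since a $\pm1$ variable with mean $f_j$ has KL divergence at most $f_j^2\le4\mu^2$ from a fair one. Now $n\mu^2T\le\operatorname{poly}(n)\,\tau^{4-q}$ and $T$ is polynomial in $n$. Both distances are therefore $o(1)$ when $b$ is large enough.

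With probability at least $2/3-o(1)$, the simulated output $\lambda$ thus has residual at most $\varepsilon$ in network $S$. This output is independent of $S$, so (11) and Markov's inequality give $\psi(\kappa(\lambda))\ge1/2$ with probability $1-o(1)$.

**4) Recovery of an equilibrium.** On these events, $\lambda_0=0$ because $G_0>\varepsilon$. Put $y=\lambda_{\mathcal I}/(m\tau\psi)$, so that $G_{\mathcal I}=\tau\psi\,(Ay-\mathbf 1)$. With $\varepsilon'=1/(32n)$, the residual bound gives
$$(Ay)_i\ge1-\varepsilon'\ \text{ for all }i,\qquad(Ay)_i\le1+\varepsilon'\ \text{ whenever }y_i>0.$$
Let $s_1,s_2$ be the sums of the two halves of $y$. The second inequality gives $s_1,s_2\le1+\varepsilon'$. The first gives $s_1+s_2/2\ge1-\varepsilon'$ and $s_2+s_1/2\ge1-\varepsilon'$. Hence $s_1,s_2\ge1/4$.

Normalize the two halves, which requires only $\lambda_{\mathcal I}$. Every strategy in the support of the resulting pair has cost within $8\varepsilon'$ of a best response. In the original payoffs, this is a $1/n$-approximate equilibrium. The answer can be checked in polynomial time, so repetition amplifies the success probability, and [16] completes the proof. ∎
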